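# Convex Preference Learning: How Many Reward Outputs Does It Take to Escape Borda Count?

Claude

*Autonomous unpublished manuscript*

## Abstract

When feedback depends on hidden context, such as the annotator's identity, standard RLHF aggregates it by Borda count. Siththaranjan, Laidlaw and Hadfield-Menell asked which other voting rules a different estimation procedure could implement. We answer this question for all convex pairwise losses, allowing the reward model any number $d$ of outputs per alternative and any way of turning them into a policy. With $n$ alternatives, the answer changes at $d\asymp\log n$. The best worst-case win rate tends to $0$ exactly when $d/\log n\to0$, and to its optimum $1/2$ exactly when $d/\log n\to\infty$. In particular, for every convex loss there is a population in which 99% of annotators share a favorite response, yet an optimal model gives identical outputs to that response and $ne^{-O(d)}$ responses in all. Finding Condorcet winners at arbitrarily small margins takes exactly $n-1$ outputs. The lower bounds also apply to the total number of outputs over the rounds of iterated RLHF. Finally, we characterize the rules that are implementable with unrestricted $d$. They include Nanson's rule and maximal lotteries, but neither Copeland's rule nor maximin.

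## 1 Introduction

Reinforcement learning from human feedback (RLHF) trains one reward model on comparisons from people who disagree. Its loss function therefore acts as a voting rule. Siththaranjan et al. (2024) showed that the usual Bradley–Terry–Luce (BTL) loss implements Borda count, which can overrule even an overwhelming majority.

**Example 1.1.** A chatbot has 1,000 possible responses to a prompt. Of the annotators, 99% rank $w$ first and $a$ second. The rest rank $a$ first and $w$ last. The Borda count of $w$ is about $0.990$, and that of $a$ is about $0.999$. RLHF therefore favors $a$, although $w$ beats every other response by 99 to 1.

A designer who sees this might change the loss, give the reward model several outputs, or collect more rounds of feedback. For BTL, ranking by Borda count follows from a special identity in the first-order conditions, so one might expect such changes to solve the problem easily. We show that no convex loss with a bounded number of outputs solves it, and neither does a bounded number of rounds of such losses.

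Section 2 defines convex preference learning, and Section 3 states the main results. Section 4 explains how to build losses for rules other than Borda count. Section 5 treats iterated RLHF. Our contributions are:

1. We show that order $\log n$ outputs are necessary and sufficient to guarantee any fixed win rate in $(0,1/2)$, and that exactly $n-1$ are needed to find Condorcet winners at arbitrarily small margins.
2. We characterize the voting rules that convex losses can implement.
3. We show that a single convex loss can simulate any sequence of strictly convex training stages, which yields lower bounds on rounds of feedback.

## 2 Setting and Related Work

Let $\mathcal A$ be a set of $n\ge2$ alternatives. A *population* consists of a random hidden context $z$ and a utility function $u(a,z)$. It produces comparison probabilities

$$p(a,b)=\mathbb P[u(a,z)>u(b,z)]+\tfrac12\mathbb P[u(a,z)=u(b,z)].$$

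The set $\mathcal P$ of these matrices is the convex hull of the matrices of strict rankings. We extend $p$ bilinearly to policies $\pi\in\Delta(\mathcal A)$. An alternative $w$ is a *Condorcet winner with margin* $\gamma>0$ if $p(w,a)\ge\frac12+\gamma$ for all $a\ne w$.

### 2.1 Convex Losses

A *convex loss with $d$ outputs* is a continuous convex function $\ell:\mathcal X\times\mathcal X\to\mathbb R$, where $\mathcal X\subset\mathbb R^d$ is compact and convex and $d\ge1$. The model assigns an output $x_a\in\mathcal X$ to each alternative and pays $\ell(x_a,x_b)$ whenever $a$ is preferred to $b$. We assume unlimited data and an unrestricted model class. The two alternatives in a comparison are drawn independently and uniformly. Training thus minimizes

$$L_p(x)=\sum_{a,b\in\mathcal A}p(a,b)\,\ell(x_a,x_b),\qquad x\in\mathcal X^{\mathcal A}.$$

We assume no smoothness, monotonicity or translation invariance. The definition covers regularized BTL, hinge and exponential losses. It also covers the DPO and IPO losses (Rafailov et al., 2023; Azar et al., 2024) as functions of bounded implicit rewards.

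A *convex method* is a convex loss together with an arbitrary decoder $\pi:\mathcal X^{\mathcal A}\to\Delta(\mathcal A)$. Both may depend on $n$. The best win rate that $d$ outputs can guarantee is

$$V(n,d)=\sup_{\ell,\pi}\ \inf_{p\in\mathcal P}\ \inf_{x\in\arg\min L_p}\ \min_{b\in\mathcal A}\ p(\pi(x),b).$$

Since $p(\pi,\pi)=\frac12$, we have $V\le\frac12$. A policy that wins at least half the time against every $b$ is a *maximal lottery* (Fishburn, 1984). These policies are the target of Nash learning from human feedback (Munos et al., 2024).

### 2.2 Related Work

Siththaranjan et al. (2024, Section 3.2) pose the implementation question. They treat it for a classifier that learns the entire matrix $p$, and observe that Copeland and maximin are then available. Their distributional preference learning (DPL) motivates giving a reward model several outputs. Halpern et al. (2026) survey subsequent work and the earlier history of the Borda theorem.

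The closest impossibility results concern scalar scores. Duchi et al. (2010) prove inconsistency of common convex ranking losses. Noothigattu et al. (2020) obtain majority violations for likelihood methods using unevenly sampled pairs. Ge et al. (2024) obtain them for convex losses of the reward difference with linear rewards, and Hollender and Kraiczy (2026) study richer reward classes. Our lower bounds allow unrestricted vector outputs and arbitrary decoders, under uniform sampling.

Ramaswamy and Agarwal (2016) prove a quadratic lower bound on the total dimension of convex surrogates for exact Kemeny ranking. We bound the dimension needed for much weaker goals, such as winning 2% of comparisons. Other work leaves our setting by taking a majority vote on each pair before training (Ge et al., 2024) or by using nonconvex losses (An et al., 2026).

Our positive results use three known ideas. The first is self-play with multiplicative weights (Freund and Schapire, 1999; Swamy et al., 2024). The second is reducing convex programs by colour refinement (Grohe et al., 2014; Mladenov et al., 2017). The third is the link between colour refinement and message passing, including its Stone–Weierstrass formulation (Morris et al., 2019; Azizian and Lelarge, 2021).

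## 3 Theoretical Analysis

Our main theorem locates the transition from useless to optimal worst-case guarantees. Proofs are in the appendices.

**Theorem 3.1.** *For any sequence of positive integers $d_n$, as $n\to\infty$,*

$$V(n,d_n)\to0\iff\frac{d_n}{\log n}\to0,\qquad V(n,d_n)\to\frac12\iff\frac{d_n}{\log n}\to\infty.$$

### 3.1 The number of outputs

**Negative results.** Every convex loss with few outputs loses the information needed to find a nearly unanimous favorite.

**Theorem 3.2.** *For every $\eta\in(0,\frac12]$ there is a constant $C_\eta$ with the following property. For every $n$ and every convex loss with $d$ outputs, there are a population, an alternative $w$ and a minimizer $x$ of $L_p$ such that:*

- *$w$ is the unique favorite with probability at least $1-\eta$;*
- *at least $n/C_\eta^d$ alternatives $a$ have $x_a=x_w$.*

No decoder can repair such a tie. Exchanging the names of $w$ and a tied alternative leaves $x$ a minimizer. For one of these relabeled populations, the decoder gives the favorite probability at most $C_\eta^d/n$. Hence

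$$V(n,d)\le\eta+C_\eta^d/n.\tag{1}$$

The populations in the proof have no majority cycles. They can also be given utilities in $[0,1]$ for which $w$ has expected utility at least $1-\eta$ and every other alternative has at most $2\eta$. Thus the method can lose nearly all the available welfare.

Narrow majorities require more outputs. Say that a loss *misses margin $\gamma$* if, for some population and some minimizer, a Condorcet winner with margin $\gamma$ receives the same output as another alternative.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) If $0<\gamma\le c$ and $n\ge1/\gamma$, every convex loss with $d\le c\gamma^{-1/8}\log n$ outputs misses margin $\gamma$.*

*(b) For each $n$ there is $\gamma_n>0$ such that every convex loss with $d\le n-2$ outputs misses margin $\gamma_n$.*

**Positive results.** The dependence on $n$ in both theorems is optimal.

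**Proposition 3.4.** *For all $n$ and $d$,*

$$V(n,d)\ge\max\left\{\frac{n^{-1/d}}{e},\ \frac12-\sqrt{\frac{\log n}{6d}}\right\}.$$

**Proposition 3.5.** *For every $n$ and $\gamma>0$, some convex method with $n-1$ outputs selects every Condorcet winner with margin $\gamma$ with probability one.*

At very small margins, then, an alternative needs as many outputs as it has opponents.

### 3.2 Connections to social choice theory

We now remove the restriction on $d$. Define *Borda refinement* as follows. Start with all alternatives in one cell. Split each cell according to the totals $\sum_{b\in C}p(a,b)$ against all current cells $C$, and repeat until nothing splits. This is colour refinement applied to $p$. Let $\bar p$ be the matrix obtained by averaging $p$ over each pair of final cells.

Let $\mathcal Q\subseteq\mathcal P$ be closed and invariant under relabeling. A *rule* is a continuous map $\Psi:\mathcal Q\to\mathbb R^{\mathcal A}$ that commutes with relabeling. Its values may be scores, ranks or probabilities. For a fixed number of equally weighted annotators, $\mathcal Q$ is finite and continuity is automatic.

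**Theorem 3.6.** *The following are equivalent for a rule $\Psi$.*

1. *For every $\varepsilon>0$ there are a convex loss and a function $\hat u:\mathcal X\to\mathbb R$ with $|\hat u(x_a)-\Psi_a(p)|\le\varepsilon$ for all $p\in\mathcal Q$, all minimizers $x$ of $L_p$, and all $a$.*
2. *$\Psi(p)=\Psi(p')$ whenever $\bar p=\bar p'$.*

*When these hold, the loss can be chosen strictly convex. If $\mathcal Q$ is also finite, one can take $\varepsilon=0$.*

**Corollary 3.7.** *For every fixed electorate, convex losses implement Nanson's rule, Baldwin's rule and the maximum-entropy maximal lottery exactly. They approximate the entropy-regularized Nash policy uniformly on $\mathcal P$. No convex loss implements Copeland or maximin, even with four alternatives and twelve annotators.*

## 4 Staged Preference Learning

We construct losses by first describing a sequence of simple training problems. A *pipeline* has finitely many stages. Stage $t$ has a compact convex output set $\mathcal X_t\subset\mathbb R^{d_t}$ and a continuous loss $\ell_t(x^{\le t},y^{\le t})$ that is strictly convex in $(x^t,y^t)$. It minimizes $\sum_{a,b}p(a,b)\ell_t(x_a^{\le t},x_b^{\le t})$ with all earlier outputs frozen. The dependence on earlier outputs need not be convex.

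**Lemma 4.1.** *A pipeline's output is continuous in $p$. For every $\varepsilon>0$, there is a single strictly convex loss with $\sum_td_t$ outputs whose minimizer is within $\varepsilon$ of the pipeline's output for all $p\in\mathcal P$.*

Three least-squares stages suffice for our constructions. Let $g$ be a continuous function of earlier outputs, and write $g_b$ for its value at $b$. On a large enough output interval, minimizing each quadratic gives the following.

| Stage | Loss | Resulting $x_a^t$ |
|---|---|---|
| S1, for $g>0$ | $g(y)(x^t-1)^2+g(x)(y^t)^2$ | $\sum_bp(a,b)g_b\big/\sum_bg_b$ |
| S2 | $(x^t-g(y))^2+(y^t+g(x))^2$ | $\frac1n\sum_b(2p(a,b)-1)g_b$ |
| S3 | $(x^t-g(y))^2+(y^t-g(x))^2$ | $\frac1n\sum_bg_b$ |

## 5 Case Study: Iterated RLHF

Suppose each round samples fresh pairs from a policy proportional to a positive continuous function $g$ of earlier rewards, and then fits a strictly convex loss. This includes KL-regularized policy updates with regularized BTL reward fitting. On-policy sampling multiplies the loss by $g(x)g(y)$, so the procedure is a pipeline. If a normalizing constant is needed, stage S3 supplies it with one extra output.

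**Corollary 5.1.** *Theorems 3.2 and 3.3 hold for pipelines with $d$ outputs in total. With boundedly many outputs per round, any fixed positive worst-case win rate requires $\Omega(\log n)$ rounds. A win rate of $\frac12-o(1)$ requires $\omega(\log n)$ rounds.*

This holds even with infinite data and exact optimization in every round. When the alternatives are all token sequences of a given length, $\log n$ is proportional to that length.

## 6 Conclusion

The majority failures of Borda count are shared by every convex pairwise loss with few outputs. Logarithmically many outputs suffice to approximate a maximal lottery, while some classical rules are out of reach with any number.

These are worst-case, population-level results. We have not optimized $C_\eta$ or the exponent $1/8$. The losses from Lemma 4.1 are badly conditioned, so in practice one would train their stages separately. The lower bounds assume that the loss sees alternatives only through their outputs. They also need convexity, since the scalar zero–one loss implements Kemeny's rule. In particular, they do not cover the two nonconvex likelihoods used in DPL. Determining which nonconvex losses escape the bounds while remaining trainable is left open.

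# Appendix

## A Proofs

### A.1 Proof of Lemma 4.1

We use a standard compactness fact: if continuous objectives on a compact set converge uniformly, every cluster point of their $o(1)$-minimizers minimizes the limit. Each stage has a unique minimizer, so induction on stages gives continuity of the pipeline.

A continuous convex function on a compact convex set is a uniform limit of finite maxima of affine functions. Replacing maxima by log-sum-exp gives smooth, globally Lipschitz, convex approximations. Apply this to $\ell_t$ at a fine net of values of the earlier outputs. Combine the results with a smooth partition of unity in those variables, and add a small multiple of $\|x^t\|^2+\|y^t\|^2$. For any $m$, this gives a smooth $\tilde\ell_t$ within $1/m$ of $\ell_t$ whose Hessian in $(x^t,y^t)$ is positive definite on the domain.

Choose weights $\tau_1=1,\tau_2,\ldots>0$ successively. Suppose $\sum_{s<t}\tau_s\tilde\ell_s$ has positive definite Hessian $A$ on its domain. After adding $\tau_t\tilde\ell_t$, the Hessian has the form

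$$\begin{pmatrix}A+\tau_tB&\tau_tC\\ \tau_tC^\top&\tau_tD\end{pmatrix},\qquad D\succ0.$$

Its Schur complement is $A+\tau_t(B-CD^{-1}C^\top)$. By compactness, this is positive definite throughout the domain for small $\tau_t$. We may also arrange that $\sum_{s>t}\tau_s\|\tilde\ell_s\|_\infty\le\tau_t/m$ for every $t$.

The loss $\sum_t\tau_t\tilde\ell_t$ is strictly convex. Its terms before stage $t$ do not involve $x^t$. At its minimizer, $x^t$ is therefore $O(n^2/m)$-optimal for stage $t$, given $x^{<t}$. If $m\to\infty$ and $p_m\to p$, induction on $t$ shows that these minimizers converge to the pipeline's output at $p$. Compactness of $\mathcal P$ makes the convergence uniform. ∎

### A.2 Proofs of Propositions 3.4 and 3.5

*Proposition 3.4.* Fix $\theta>0$. Run $d$ stages of type S1 with $g_a=\exp(\theta\sum_{s<t}x_a^s)$. Then $x_a^t=p(a,\pi_t)$, where $\pi_t\propto g$. Decode by $\bar\pi=\frac1d\sum_t\pi_t$.

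For any policy $\pi$,

$$\sum_a\pi(a)e^{\theta p(a,\pi)}\le\int_0^1e^{\theta v}\,dv=\frac{e^\theta-1}{\theta}.$$

For a strict ranking, this follows by laying out the alternatives from worst to best as intervals of lengths $\pi(a)$. The midpoint of the interval of $a$ is $p(a,\pi)$, so Jensen's inequality applies. The general case follows by convexity in $p$.

The total weight starts at $n$ and grows by at most this factor in each stage. With $\kappa=(\log n)/d$, every $b$ therefore satisfies

$$p(b,\bar\pi)\le\frac1\theta\left(\kappa+\log\frac{e^\theta-1}{\theta}\right).$$

The logarithm is at most $\theta-\log\theta$, and also at most $\theta/2+\theta^2/24$. Taking $\theta=e^{\kappa+1}$ and $\theta=\sqrt{24\kappa}$, respectively, gives the two bounds. The decoder is continuous, so Lemma 4.1 transfers them to single losses with arbitrarily small error. ∎

*Proposition 3.5.* Run $n-1$ stages of type S2 with $g_a^t=\prod_{s<t}\max(x_a^s,0)$. The outputs determine the supports $U_1=\mathcal A\supseteq\dots\supseteq U_n$ of $g^1,\dots,g^n$.

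Antisymmetry gives $\sum_ag_a^tx_a^t=0$, so a nonempty support loses a member at each stage. A Condorcet winner $w$ survives as long as another alternative remains. Thus the last nonempty support is $\{w\}$.

For each $w$, consider the outputs produced by populations in which $w$ wins with margin $\gamma$. These sets are compact and pairwise disjoint, so they are a positive distance apart. Apply Lemma 4.1 with error below half that distance, and decode to the nearest set. ∎

### A.3 Tiered populations

Both lower bounds arrange the alternatives in tiers. A fixed-point argument perturbs the population so that the lower tiers imitate the winner. We then show that keeping all tiers distinct from the winner forces a matrix of rank at most $d$ to have large rank.

Partition $\mathcal A$ into tiers $B_0,\dots,B_T$ of sizes $N_0,\dots,N_T$, with $B_T=\{w\}$. We use matrices with $p(a,b)=p_{ij}$ for $a\in B_i$ and $b\in B_j$. Since $p_{ii}=\frac12$ and $p_{ji}=1-p_{ij}$, it suffices to specify $p_{ij}$ for $j<i$. The *sorted context* prefers higher tiers and is indifferent within tiers. Unmarked norms are Euclidean.

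**Lemma A.1.** *If $\sum_{j<i}\xi_{ij}^2\le16^{-2}$ for every $i$, then $p_{ij}=\frac12+\xi_{ij}$ defines a member of $\mathcal P$.*

*Proof.* Let $\sigma_0,\dots,\sigma_T$ be independent uniform signs. Consider the vectors $(\mathbb E\tau_i\sigma_j)_{j<i}$, where the sign $\tau_i$ depends on $\sigma_{<i}$ and private randomness. They form a compact convex set with support function $v\mapsto\mathbb E|\sum_jv_j\sigma_j|$. This is at least $\|v\|/\sqrt3$, by Hölder's inequality and $\mathbb E(\sum_jv_j\sigma_j)^4\le3\|v\|^4$. We can therefore arrange $\mathbb E\tau_i\sigma_j=8\xi_{ij}$ for $j<i$. Also, $\mathbb E\sigma_i\tau_j=0$ for $j<i$.

Place tier $i$ at the corner $(\tau_i,\sigma_i)$ of a square. Rank the four corners counterclockwise from a uniformly random first corner, with indifference within each corner. Given the signs, tier $i$ beats tier $j$ with probability $\frac12+\frac18(\tau_i\sigma_j-\sigma_i\tau_j)$. Take expectations. ∎

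Each proof specifies a continuous family $p(\xi)$, independent of the loss. The parameter satisfies $\sum_{j<i}\xi_{ij}^2\le\beta^2$ for $i<T$, and $\xi_{Tj}=0$. Our goal is:

> **(Tie)** For some $\xi$ and $s<T$, a minimizer of $L_{p(\xi)}$ is constant on $B_s\cup\{w\}$.

**Reduction to differentiable losses.** It suffices to prove (Tie) for continuously differentiable, strongly convex losses on all of $\mathbb R^{2d}$. Indeed, take Lipschitz smooth convex approximations of $\ell$ within $1/m$, as in A.1, and add

$$\frac{\|x\|^2+\|y\|^2}{m}+M_m\big(\operatorname{dist}(x,\mathcal X)^2+\operatorname{dist}(y,\mathcal X)^2\big).$$

Let $M_m\to\infty$ faster than the squared Lipschitz constants. Uniformly in $p$, the minimizers then approach $\mathcal X^{\mathcal A}$, and their projections are $o(1)$-optimal for $L_p$. Pass to a subsequence on which $s$ is constant and both $\xi$ and the minimizers converge. The limit satisfies (Tie) for $\ell$.

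**The fixed point.** The minimizer is now unique and continuous in $\xi$. By symmetry it takes a single value $x_i$ on tier $i$. Put

$$k_{ij}=\ell(x_i,x_j)-\ell(x_j,x_i),\qquad K_{ij}=N_j(k_{ij}-k_{Tj}).$$

Write $K_{i,<s}=(K_{ij})_{j<s}$. Apply Brouwer's theorem to the map sending each $\xi_i$, for $i<T$, to the projection of $\xi_i+K_{i,<i}$ onto its ball. At a fixed point, $\xi_i$ maximizes the inner product with $K_{i,<i}$ over that ball. Thus

$$\sum_{j<i}\xi_{ij}K_{ij}=\beta\|K_{i,<i}\|=:P_i.\tag{2}$$

We fix this $\xi$ from now on.

**Optimality conditions.** The gradient of $L_p$ with respect to a member of tier $i$ is $\nabla f_i(x_i)$, where

$$f_i(y)=\sum_jN_j\big[p_{ij}\ell(y,x_j)+p_{ji}\ell(x_j,y)\big].$$

Hence $x_i$ uniquely minimizes $f_i$. Define $G_{ii'}=f_i(x_{i'})-f_i(x_i)$, which is positive unless $x_i=x_{i'}$. Direct subtraction gives

$$(f_i-f_{i'})(x_m)-(f_i-f_{i'})(x_{m'})=\sum_j(p_{ij}-p_{i'j})(K_{mj}-K_{m'j}).\tag{3}$$

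In particular,

$$G_{ii'}+G_{i'i}=\sum_j(p_{ij}-p_{i'j})(K_{i'j}-K_{ij}).\tag{4}$$

At $x_{i'}$, each of the functions $\ell(\cdot,x_j)$ and $\ell(x_j,\cdot)$ lies above its tangent at $x_i$. Let $D^j_{ii'}\ge0$ be the sum of the two gaps. If every entry of $p$ is at least $\epsilon$, then $\nabla f_i(x_i)=0$ implies

$$\sum_jN_jD^j_{ii'}\le G_{ii'}/\epsilon.\tag{5}$$

Finally, define

$$J_{sj}=N_j\big[\nabla_1\ell(x_T,x_j)-\nabla_2\ell(x_j,x_T)\big]\cdot(x_s-x_T).$$

This is a matrix of inner products in $\mathbb R^d$, and $|J_{sj}-K_{sj}|\le N_jD^j_{Ts}$. Therefore

$$\operatorname{rank}J\le d,\qquad\sum_j|J_{sj}-K_{sj}|\le G_{Ts}/\epsilon.\tag{6}$$

### A.4 Proof of Theorem 3.2

Let $q=1-\eta/2$ and $0<\rho\le\beta\le\eta/16$. Set $p_{ij}=q+\xi_{ij}$ for $j<i$. This is realized by using the sorted context with probability $1-\eta$, and Lemma A.1 for $\xi/\eta$ otherwise. All entries are at least $\epsilon=\eta/4$, and $2p_{ij}-1\ge\frac14$ for $j<i$. Assume that

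$$\sum_{j>i}N_j\le\rho N_i\qquad(i<T).$$

**Lemma A.2.** *There are $\beta,\rho,C_1$, depending only on $\eta$, such that $x_s\ne x_T$ implies $J_{ss}>0$ and $\|J_{s\cdot}\|\le C_1J_{ss}$.*

*Proof.* Divide all $N_j$ by $N_s$. This rescales $f,G,K,P,J$ equally and makes $N_s=1$. Implied constants below depend only on $\eta$, and not on $\beta$ or $\rho$.

Let $\bar g=\frac12(\nabla_1+\nabla_2)\ell(x_s,x_s)$, and define

$$\tilde\ell(y,y')=\ell(y,y')-\ell(x_s,x_s)-\bar g\cdot(y+y'-2x_s).$$

At $(x_s,x_s)$ this function vanishes and its two partial gradients are opposite. With $\lambda_i=\nabla_2\tilde\ell(x_s,x_s)\cdot(x_i-x_s)$, convexity gives

$$\tilde\ell(x_i,x_j)=\lambda_j-\lambda_i+E_{ij},\qquad E_{ij}\ge0,\qquad\lambda_s=E_{ss}=0.$$

Hence $k_{ij}=2(\lambda_j-\lambda_i)+E_{ij}-E_{ji}$. Write

$$f_i=F_i+\sum_{j\ge s}N_j\big[p_{ij}\tilde\ell(\cdot,x_j)+p_{ji}\tilde\ell(x_j,\cdot)\big].$$

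The convex function $F_i$ consists of the terms $j<s$ of $f_i$ and an affine function independent of $i$. Set

$$e_i=\sum_{j\ge s}N_j(p_{ij}E_{ij}+p_{ji}E_{ji}),\qquad Q=\max_{i>s}\big(|\lambda_i|+e_i+G_{is}\big).$$

Then $Q\ge G_{Ts}>0$. For $i>s$ we have $E_{is},E_{si}=O(Q)$. We also have

$$\sum_{j\ge s}N_j|k_{ij}|=O(|\lambda_i|+e_i+\rho Q)\quad(i>s),\qquad\sum_{j>i}N_j|k_{ij}|=O(\rho Q)\quad(i\ge s).\tag{7}$$

The first bound follows from the formula for $k_{ij}$. Applied to row $j$, it gives $N_i|k_{ij}|=O(Q)$, which with the tier sizes yields the second.

*Step 1: bounding $G_{is}+e_i$.* For $i>s$, expanding $G_{is}$ gives

$$G_{is}+e_i=F_i(x_s)-F_i(x_i)+(2p_{is}-1)\lambda_i+O(\rho Q).\tag{8}$$

To bound the first difference, start with $F_s$. In $\nabla f_s(x_s)=0$, the term $j=s$ vanishes. Convexity of $F_s$ then gives

$$F_s(x_s)-F_s(x_i)\le\sum_{j>s}N_j\big[p_{sj}\nabla_1\tilde\ell(x_s,x_j)+p_{js}\nabla_2\tilde\ell(x_j,x_s)\big]\cdot(x_i-x_s).$$

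Evaluate the tangent plane of $\tilde\ell$ at $(x_s,x_j)$ at the point $(x_i,x_s)$. Joint convexity and (5) give

$$\nabla_1\tilde\ell(x_s,x_j)\cdot(x_i-x_s)\le\tilde\ell(x_i,x_s)+D^s_{js}\le O(Q).$$

The same argument applies with the two arguments exchanged. Thus $F_s(x_s)-F_s(x_i)\le O(\rho Q)$.

Replacing $F_s$ by $F_i$ in this difference adds

$$\sum_{j<s}(\xi_{ij}-\xi_{sj})(K_{sj}-K_{ij}).$$

For $i=T$, this equals $-P_s$. For $i<T$, Cauchy–Schwarz gives $\sum_{j<s}\xi_{ij}K_{sj}\le P_s$ and $\sum_{j<s}\xi_{sj}K_{ij}\le P_i$. By (2) and (7), the added quantity is then at most $\sum_{s\le j<i}\xi_{ij}K_{ij}=O(\beta Q)$. Together with (8), this proves

$$G_{is}+e_i\le(2p_{is}-1)\lambda_i+O(\beta Q)\qquad(i>s),\tag{9}$$

$$G_{Ts}+e_T+P_s\le(2q-1)\lambda_T+O(\rho Q),\qquad F_T(x_s)-F_T(x_T)\le O(\rho Q).\tag{10}$$

*Step 2: bounding $\lambda_T$ from below.* Let $i$ attain $Q$. For small $\beta$, (9) rules out $\lambda_i\le0$ and gives $Q\le2\lambda_i+O(\beta Q)$, so $\lambda_i\ge Q/3$. Since $p_{is}E_{is}\le e_i$ and $2p_{is}-1\le p_{is}$, it also gives $E_{is}\le\lambda_i+O(\beta Q)$. We can therefore fix $\beta$ small enough that

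$$k_{is}=-2\lambda_i+E_{is}-E_{si}\le-Q/4.$$

Put $Q'=|\lambda_T|+\rho Q$. By (7) and (10),

$$G_{Ts},\quad P_s,\quad|k_{Ts}|,\quad\sum_{j\ge s}|K_{sj}|,\quad\beta\|K_{s\cdot}\|\quad\text{are all }O(Q').\tag{11}$$

We claim that $\beta Q=O(Q')$. This is clear if $i=T$. Otherwise, optimality of $x_T$ and (3) give

$$G_{Ts}\ge f_T(x_s)-f_T(x_i)=G_{is}+\sum_j(p_{Tj}-p_{ij})(K_{sj}-K_{ij}).$$

The terms $j<i$ sum to at least $P_i-\beta\|K_{s\cdot}\|$. The terms $j\ge i$ total $O(\rho Q)$ by (7), because $K_{sj}-K_{ij}=N_j(k_{sj}-k_{ij})$. Hence $P_i=O(Q')$. On the other hand,

$$P_i\ge\beta|k_{is}-k_{Ts}|\ge\beta Q/4-O(Q'),$$

which proves the claim.

By (10), $\lambda_T\ge-O(\rho Q)$. For all sufficiently small $\rho/\beta$, we conclude that $\lambda_T\ge c_1\beta Q$, where $c_1>0$ depends only on $\eta$. In particular, $Q'=O(\lambda_T)$.

*Step 3: the diagonal entry.* Let $v=x_T-x_s$, and put

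$$\alpha_1=\nabla_1\tilde\ell(x_T,x_s)\cdot v,\qquad\alpha_2=\nabla_2\tilde\ell(x_s,x_T)\cdot v.$$

Then $J_{ss}=\alpha_2-\alpha_1$. Monotonicity of the gradient gives $\alpha_2\ge\lambda_T$.

In the equation $\nabla f_T(x_T)\cdot v=0$, the term $j=s$ is $q\alpha_1+(1-q)\alpha_2$. Bound every other term using $\nabla h(x_T)\cdot v\ge h(x_T)-h(x_s)$ for convex $h$. By (10), $F_T$ contributes at least $-O(\rho Q)$. Each $j>s$ contributes at least $-N_j(\lambda_T+E_{sj}+E_{js})\ge-O(N_jQ)$. Thus $q\alpha_1+(1-q)\alpha_2\le O(\rho Q)$.

Fixing $\rho/\beta$ small enough, we obtain

$$qJ_{ss}=\alpha_2-\big(q\alpha_1+(1-q)\alpha_2\big)\ge\lambda_T/2>0.$$

Finally, (6) and (11) give $\|J_{s\cdot}\|=O(\lambda_T/\beta)$. ∎

To finish, take $T=\lfloor C_1^2d\rfloor+1$, and suppose (Tie) fails. Restrict $J$ to indices below $T$ and divide each row by its diagonal entry. The result has trace $T$, squared Frobenius norm at most $C_1^2T$, and rank at most $d$. The inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$ gives $T\le C_1^2d$, a contradiction.

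It remains to choose the tier sizes. Let $R\ge1+1/\rho$ be an integer, and choose $C_\eta$ so that $C_\eta^d\ge2R^T$ for all $d\ge1$. If $n<2R^T$, the theorem is trivial. Otherwise let $m=\lfloor n/(2R^T)\rfloor$, set $N_j=mR^{T-j}$ for $0<j<T$, and put the remaining alternatives in tier $0$. Then $N_0\ge mR^T$, so the size assumption holds. Every tier below $T$ has at least $2m\ge n/C_\eta^d$ members. ∎

### A.5 Proof of Theorem 3.3

Let $S_i=\sum_{j\ge i}N_j$. Assume that $N_0\ge\dots\ge N_T=1$ and $N_i\ge\delta S_i$ for all $i$, where $0<\delta\le1$. Let $0<\beta\le c_0\delta^8$ for a sufficiently small absolute constant $c_0$, and put $\mu=\beta/\delta^2$. Implied constants in this section are absolute.

For $j<i$, set

$$p_{ij}=\tfrac12+\beta+\xi_{ij}+\zeta_i\mathbf 1\{j=i-1\}.$$

Here $\zeta_T=0$, and the other corrections are defined downward by

$$N_{i-1}\zeta_i=r_i,\qquad r_i:=\sum_{j\ge i}N_j(p_{Tj}-p_{ij}).\tag{12}$$

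This is well defined because the only correction appearing in $r_i$ is $\zeta_{i+1}$. We have

$$N_i|r_i|\le3\beta N_iS_i+N_{i+1}|r_{i+1}|,\qquad r_T=0.$$

Summing gives $N_i|r_i|\le3\beta S_i^2$. Thus $|r_i|\le3\mu N_i$ and $|\zeta_i|\le3\mu$.

The matrix is realized by using the sorted context with probability $2\beta$ and Lemma A.1 otherwise. Its entries are at least $\frac14$, and $w$ is a Condorcet winner with margin $\beta$.

Suppose that $d<T$ and (Tie) fails. Fix $s<T$ and normalize $N_s=1$ as before, so that $S_s\le1/\delta$. Define

$$Q=\max_{i\ge s}\Big(\|K_{i,<s}\|+\sum_{j\ge s}|K_{ij}|\Big).$$

For $i,i'\ge s$, the corresponding rows of $p$ differ by $O(\mu)$ in Euclidean norm on columns $j<s$, and by $O(\mu)$ in each other entry. By (4) and (5),

$$G_{ii'}=O(\mu Q),\qquad\sum_jN_jD^j_{ii'}=O(\mu Q).\tag{13}$$

In particular $Q>0$, since $G_{Ts}>0$.

*Step 1: the columns $j\ge s$ are nearly proportional.* Write $\ell_{ij}=\ell(x_i,x_j)$, and let $i,j\ge s$. Evaluate the tangent plane at $(x_s,x_s)$ at $(x_i,x_j)$, and the tangent plane at $(x_s,x_j)$ at $(x_i,x_s)$. These give

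$$-D^s_{si}-D^s_{sj}\le\ell_{ij}-\ell_{is}-\ell_{sj}+\ell_{ss}\le D^j_{si}+D^s_{js}.$$

The same bounds hold with the arguments of $\ell$ exchanged. By (13),

$$\sum_{j\ge s}N_j|k_{ij}-k_{is}-k_{sj}|=O(\mu Q/\delta).$$

Comparing rows $i$ and $T$ yields

$$\sum_{j\ge s}|K_{ij}-N_jK_{is}|=O(\mu Q/\delta)\qquad(i\ge s).\tag{14}$$

*Step 2: row $s$ attains $Q$.* For $s\le i<T$, apply (4) to $T$ and $i$, and use (2). This gives

$$P_i\le\sum_{j\ge i}(p_{Tj}-p_{ij})K_{ij}-\zeta_iK_{i,i-1}.\tag{15}$$

Here and below, terms involving column $-1$ are omitted.

If $i>s$, replacing each $K_{ij}$ by $N_jK_{is}$ makes the right side zero, by (12). Its coefficients are $O(\mu)$, so (14) gives $P_i=O(\mu^2Q/\delta)$. Hence $\|K_{i,<i}\|=O(\beta Q/\delta^5)$. This bounds both $\|K_{i,<s}\|$ and $|K_{is}|$. By (14), the quantity defining $Q$ is $O(\beta Q/\delta^6)<Q$ in row $i$. Row $T$ is zero, so the maximum is attained at $s$.

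*Step 3: a triangular approximation.* Let $\Delta=K_{ss}-K_{s,s-1}/N_{s-1}$. For $i=s$, equations (12), (14) and (15) give $P_s\le r_s\Delta+O(\mu^2Q/\delta)$. Therefore

$$\|K_{s,<s}\|\le3|\Delta|/\delta^2+O(\beta Q/\delta^5).$$

Also, $|K_{ss}|\le|\Delta|+\|K_{s,<s}\|$. Step 2 and (14) now give $Q=O(|\Delta|/\delta^3+\beta Q/\delta^6)$. Absorbing the last term, we obtain

$$\Delta\ne0,\qquad Q=O(|\Delta|/\delta^3),\qquad\|K_{s,<s}\|=O(|\Delta|/\delta^2).$$

Define $\hat K_{sj}=K_{sj}$ for $j\le s$, and $\hat K_{sj}=N_jK_{ss}$ for $j>s$. By (6), (13) and (14),

$$\|J_{s\cdot}-\hat K_{s\cdot}\|=O(\beta|\Delta|/\delta^6).$$

Simultaneously subtract $N_j/N_{j-1}\le1$ times column $j-1$ from each column $j\ge1$. This operation does not depend on $s$ or on the normalization. It turns $\hat K_{s\cdot}$ into a row with $\Delta$ in position $s$ and zeros afterward. Divide each row by its own $\Delta$, and keep the indices below $T$.

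We obtain a lower triangular $T\times T$ matrix $\Lambda$ with unit diagonal and row norms at most $\alpha=O(\delta^{-2})$. Each row is within $\theta=O(\beta\delta^{-6})$ of the corresponding row of a matrix of rank at most $d$. By the Eckart–Young theorem, the singular values $\sigma_1\ge\dots\ge\sigma_T$ of $\Lambda$ satisfy

$$\sum_{i\le d}\frac{\sigma_i^2}{\alpha^2}+\sum_{i>d}\frac{\sigma_i^2}{\theta^2}\le2T.$$

Their product is $\det\Lambda=1$. The arithmetic–geometric mean inequality therefore gives, for an absolute $C_0\ge1$,

$$1\le(C_0\delta^{-2})^d\,(C_0\beta\delta^{-6})^{T-d}.\tag{16}$$

Decrease $c_0$ so that $c_0C_0^2<1$.

For (a), take $\beta=\gamma$ and $\delta=(\gamma/c_0)^{1/8}$, which is at most $\frac14$ when $c$ is small. Starting from $S_0=n$, set $N_i=\lceil\delta S_i\rceil$. These sizes are nonincreasing and end with a singleton. While $S_i\ge1/\delta$, we have $S_{i+1}\ge(1-2\delta)S_i\ge e^{-4\delta}S_i$. Since $n\ge1/\gamma\ge\delta^{-2}$,

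$$T\ge\frac{\log(\delta n)}{4\delta}\ge\frac{\log n}{8\delta}.$$

For small $c$, this gives $d\le T/2$. The right side of (16) is then at most $(c_0C_0^2)^{T-d}<1$, a contradiction.

For (b), use singleton tiers, so that $T=n-1$ and $\delta=1/n$. If $d\le n-2$, inequality (16) fails once $\beta$ is sufficiently small in terms of $n$ alone. ∎

### A.6 Proofs of Theorem 3.1 and Corollary 5.1

If $d_n/\log n\to0$, then (1) gives $\limsup V(n,d_n)\le\eta$ for every $\eta>0$. Otherwise, the first bound of Proposition 3.4 keeps $V$ away from zero along a subsequence.

If $d_n/\log n\to\infty$, the second bound of Proposition 3.4 gives $V\to\frac12$. Otherwise, $d_n/\log n$ is bounded along a subsequence, and Theorem 3.3(a) eventually applies there with a fixed $\gamma>0$. After possibly exchanging the two tied alternatives, the decoder gives the winner probability at most $\frac12$. Hence $V\le\frac12-\gamma/2$ along that subsequence. This proves Theorem 3.1.

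For a pipeline, apply (Tie) to the losses from Lemma 4.1 as $\varepsilon\to0$. Pass to a subsequence on which $s$ is constant and $\xi$ converges. By continuity, the pipeline's output at the limit is constant on $B_s\cup\{w\}$. The bounds on rounds follow exactly as above. ∎

## B Results on Social Choice Theory

### B.1 Proof of Theorem 3.6

*(1) implies (2).* Let $C,C'$ be final cells for $p$. The block of $p$ on $C\times C'$ has constant row sums. It also has constant column sums, because $p(a,b)=1-p(b,a)$. If $\bar x_C$ is the average output on $C$, Jensen's inequality gives

$$\sum_{a\in C,\,b\in C'}p(a,b)\ell(x_a,x_b)\ge\Big(\sum_{a\in C,\,b\in C'}p(a,b)\Big)\ell(\bar x_C,\bar x_{C'}).$$

Thus $L_p$ has a minimizer that is constant on cells. On such outputs, $L_p=L_{\bar p}$.

The matrices $p$ and $\bar p$ have the same totals against every union of final cells, so refinement runs identically on them. If $\bar p=\bar p'$, then $p$ and $p'$ therefore have the same final cells and a common minimizer. Hence $|\Psi_a(p)-\Psi_a(p')|\le2\varepsilon$ for every $\varepsilon>0$.

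*(2) implies (1).* Let $\mathcal F$ consist of the functions $(p,a)\mapsto g(x_a(p))$ on $\mathcal Q\times\mathcal A$, where $x(p)$ is the output of a pipeline and $g$ is continuous. Pipelines can be concatenated, so $\mathcal F$ is an algebra of continuous functions containing the constants. Its members are unchanged by simultaneous relabeling of $p$ and $a$. By S2 and S3, if $f\in\mathcal F$, then $\mathcal F$ also contains

$$(p,a)\mapsto\sum_bf(p,b)\qquad\text{and}\qquad(p,a)\mapsto\sum_bp(a,b)f(p,b).\tag{17}$$

Say that two points have the same *type* if no member of $\mathcal F$ separates them. Suppose $(p,a)$ and $(p',a')$ have the same type. On the finite set $\{p,p'\}\times\mathcal A$, the indicator of each type agrees with a member of $\mathcal F$, by polynomial interpolation.

The first operation in (17) shows that each type occurs equally often for $p$ and $p'$. Relabel $p'$ so that $a'=a$ and each $(p',b)$ has the same type as $(p,b)$. The second operation then shows that, for every type class $C\subseteq\mathcal A$,

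$$\sum_{c\in C}p(b,c)=\sum_{c\in C}p'(b,c),$$

and that this number depends only on the type of $b$. By induction, refinement produces the same partitions for both matrices, with every cell a union of type classes. Their block averages agree, so $\bar p=\bar p'$. Thus the function $(p,a)\mapsto\Psi_a(p)$ is constant on types.

By the Stone–Weierstrass theorem, every continuous function constant on types is a uniform limit of members of $\mathcal F$. Lemma 4.1 and uniform continuity of $g$ now give (1), with a strictly convex loss. If $\mathcal Q$ is finite, round a sufficiently accurate approximation to the nearest value taken by $\Psi$. ∎

### B.2 Proof of Corollary 3.7

Nanson's rule repeatedly removes alternatives with below-average Borda count among the survivors. Baldwin's rule removes all those with the lowest count. Both stop when all survivors tie. By induction, each survivor set is a union of final cells, so both rules run identically on $p$ and $\bar p$.

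Averaging a policy within cells averages its win rates within cells. It therefore preserves maximal lotteries, and it does not decrease entropy. The unique maximum-entropy maximal lottery is thus constant on cells. For such policies, win rates under $p$ and $\bar p$ coincide, so this lottery depends only on $\bar p$.

For $\tau>0$, the regularized Nash policy is the unique solution of $\pi(a)\propto\exp(p(a,\pi)/\tau)$ (Munos et al., 2024). Uniqueness and compactness make it continuous in $p$. The defining map preserves policies that are constant on cells, and on these it depends only on $\bar p$. Brouwer's theorem places the solution among them. Theorem 3.6 now gives all the positive claims.

For the negative claims, take four alternatives with

$$p(1,2)=\tfrac8{12},\qquad p(2,3)=p(2,4)=p(3,1)=p(4,1)=\tfrac7{12},\qquad p(3,4)=\tfrac12.$$

Twelve annotators realize this matrix by the construction of McGarvey (1953): the two rankings $a\succ b\succ c\succ e$ and $e\succ c\succ a\succ b$ agree on $(a,b)$ and cancel on every other pair. All Borda counts equal $\frac12$, so $\bar p\equiv\frac12$. This constant matrix is also realized by twelve annotators, and on it both rules tie all alternatives. On $p$, however, alternative $2$ is the unique Copeland winner and the unique maximin loser. Both rules violate condition (2) of Theorem 3.6. ∎
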